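\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bar{\alpha}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{The exact range of the penalty formula for quasiconvex systemic risk measures}
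\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalty function of a quasiconvex systemic risk measure $\rho\circ\Lambda$ is often written as the infimum of the penalty function of $\rho$ plus a divergence determined by $\Lambda$. We find all nonconstant increasing concave aggregation functions $\Lambda\colon\R^n\to\R$ for which this formula holds for every lower semicontinuous quasiconvex risk measure $\rho$ at every strictly feasible risk level. We work on arbitrary infinite-dimensional solid spaces between $L^\infty$ and $L^1$, paired with their K\"othe duals. There are exactly two cases. Either every position in the domain space of $\rho$ is dominated by an aggregated shock, or this space is $L^\infty$, $\Lambda$ is bounded from above, and its conjugate satisfies the $\Delta_2$ condition. In particular, on $L^p$ with $p<\infty$, every aggregation function that is bounded from above admits a coherent counterexample, contrary to a statement of Ararat and Ayg\"un. On the other hand, their formula extends to the exponential model on $L^\infty$. We also characterize attainment and the absence of finite gaps, and we prove a corrected formula for all aggregation functions that are bounded from above.\\
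{\bf Key words:} penalty function, quasiconvex risk measure, systemic risk measure, duality gap, $\Delta_2$ condition, asymptotic elasticity\\
{\bf MSC Codes:} 46N10, 91G45, 49N15, 46E30
\end{abstract}

\section{Introduction}

Since the introduction of coherent risk measures in \cite{artzner}, risk has been studied through duality: a position is evaluated under many probabilistic models, and each model carries a penalty. For a financial network, one would like to split this penalty into a part due to the regulator's risk preferences and a part due to the network. This paper determines how far the usual splitting is valid.

Following \cite{chen}, a \emph{systemic risk measure} is a composition $\rho\circ\Lambda$. The \emph{aggregation function} $\Lambda\colon\R^n\to\R$, which we take nonconstant, increasing, and concave, turns a random shock $X$ in a space $\X$ into a position $\Lambda(X)$ in a space $\Y$. This position is evaluated by a decreasing, quasiconvex, and lower semicontinuous \emph{risk measure} $\rho$. In the duality theory of \cite{kupper}, a quasiconvex function $f$ is described by its \emph{penalty function} $\alpha_f(\cdot,m)$, the support function of the sublevel set $\{f\le m\}$. With $\Phi(z)=\sup_x(\Lambda(x)-z\T x)$, the splitting reads
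\begin{equation}\label{eq:intro}
\alpha_{\rho\circ\Lambda}(-Z,m)=\inf_{W\ge0}\Big(\alpha_\rho(-W,m)+\E\Big[W\Phi\Big(\frac ZW\Big)\Big]\Big).
\end{equation}
Here, $Z$ collects the weighted models of the institutions and $W$ is the weighted model of society. We call \eqref{eq:intro} the \emph{penalty formula}.

Infima of this kind appear in the dual representations of convex systemic risk measures in \cite{ararat,biagini}. By \cite[Thm.~3.14]{arduca}, the left-hand side of \eqref{eq:intro} is the lower semicontinuous hull of the right-hand side under mild conditions. That work also shows by an example that the hull cannot always be dropped, and it gives sufficient conditions for dropping it; see \cite[Ex.~3.15, Sect.~3.6]{arduca}. For $n=1$ and bounded shocks, the companion formula for convex conjugates is proved in \cite[Cor.~3.2]{owari} when the penalty of $\rho$ has weakly compact sublevel sets. General convex analysis offers interior point conditions (\cite[Thm.~2.8.10]{zal}), as well as necessary and sufficient constraint qualifications for a fixed constraint system (\cite{suzuki}).

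Our starting point is the work of Ararat and Ayg\"un \cite{source}, in which $\rho$ is subject to no qualification condition. From an abstract theorem on quasiconvex compositions, they derive \eqref{eq:intro} on $L^p$, $p<\infty$, for every strictly monotone $\Lambda$ that is linear or bounded from above; see \cite[Thm.~4.6, Prop.~6.5]{source}. Three directions of improvement suggest themselves. One may try to reach $p=\infty$, which their exponential model requires. One may allow nonlinear aggregation functions that are unbounded from above. Finally, one may take different exponents for $\X$ and $\Y$, as proposed in \cite[Rem.~6.3]{source}.

We settle all three questions by one classification (Theorem~\ref{thm:main}). It covers all infinite-dimensional solid spaces between $L^\infty$ and $L^1$, including Orlicz spaces and hearts. We only consider \emph{strictly feasible} levels, that is, we assume $\rho(\Lambda(X_0)-\varepsilon)\le m$ for some shock $X_0$ and some $\varepsilon>0$. Let us call $\Lambda$ \emph{cofinal} if every $Y\in\Y$ is dominated by some $\Lambda(X)$. This is an interior point condition, and its sufficiency for \eqref{eq:intro} follows along classical lines. We show that it is also necessary for \eqref{eq:intro} to hold for all $\rho$, with exactly one exception: $\Y=L^\infty$, $\Lambda$ is bounded from above, and $\Phi$ satisfies the $\Delta_2$ condition
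\[
\Phi(2z)\le K\big(1+\Phi(z)^+\big),\quad z\in\R^n_+.
\]
On larger spaces $\Y$, the $\Delta_2$ condition is still a threshold. For $\Lambda$ bounded from above, it holds if and only if the right-hand side of \eqref{eq:intro} is correct whenever it is finite.

For $n=1$, this condition is the reasonable asymptotic elasticity at $-\infty$ of \cite{schach}. In \cite{kramkov,schach}, asymptotic elasticity governs the existence of optimal portfolios. In \cite{backhoff}, a related condition is used as a sufficient condition for a minimax identity without compactness. To the best of our knowledge, neither its sufficiency nor its necessity for \eqref{eq:intro} has appeared in the literature.

On $L^p$ with $p<\infty$, the classification says that \eqref{eq:intro} holds for all $\rho$ precisely when $\Lambda(t,\ldots,t)$ grows linearly as $t\to+\infty$. Hence, it fails for \emph{every} $\Lambda$ that is bounded from above, and \cite[Thm.~4.6, Prop.~6.5]{source} do not hold as stated. With two different exponents, no aggregation function works for all $\rho$. On the other hand, the formula does extend to the exponential model on $L^\infty$. For every $\Lambda$ that is bounded from above, we also prove a corrected formula (Theorem~\ref{thm:trunc}), in which the penalty function of $\rho$ is truncated and $W$ ranges over $L^1$.

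The principal counterexamples come from one family of coherent risk measures. In this family, society can give weight to the $k$-th of a sequence of events only by giving weight to the $k$-th tail of a second sequence. The escape of mass along shrinking events is familiar from \cite{kramkov}. For the positive results, we treat finitely additive multipliers by the method of \cite{rock}, and then we replace them by mixtures of countably many densities. The $\Delta_2$ condition is what keeps the divergence of such a mixture finite.

The paper proceeds as follows. Section~\ref{sec:setting} sets up the penalty formula, and Section~\ref{sec:growth} introduces the two growth conditions. Section~\ref{sec:exact} contains the corrected formula, the main theorem, and two special cases. In Section~\ref{sec:appl}, we return to the statements and examples of \cite{source}. The Eisenberg-Noe model, whose shocks are nonnegative, is treated on its own. Section~\ref{sec:conc} concludes, and the auxiliary results are proved in Appendices~\ref{app:growth} and~\ref{app:exact}.

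\section{Penalty functions of systemic risk measures}\label{sec:setting}

\subsection{Preliminaries}

For $z\in\R^n$, we write $|z|=\sum_i|z_i|$, and we set $\one=(1,\ldots,1)\T$. Inequalities between vectors are componentwise. We fix a probability space $(\Omega,\mathcal F,\P)$ and identify random variables that agree almost surely. The following assumption, which says that $L^\infty$ is infinite-dimensional, is in force throughout.

\begin{assumption}\label{asmp}
$\Omega$ has a partition into infinitely many events of positive probability.
\end{assumption}

A \emph{model space} is a vector space $\Y$ with $L^\infty\subseteq\Y\subseteq L^1$ that is solid, that is, $|U|\le|Y|$ and $Y\in\Y$ imply $U\in\Y$. Its K\"othe dual $\Y'=\{W\mid WY\in L^1\text{ for all }Y\in\Y\}$ is again a model space, and we equip $\Y$ with the topology $\sigma(\Y,\Y')$. For $\Y=L^p$, we have $\Y'=L^q$ with $\frac1p+\frac1q=1$. In this case, the closed convex sets are the norm closed ones if $p<\infty$ and the weak$^\ast$ closed ones if $p=\infty$, as in \cite{source}.

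We fix model spaces $\X_1,\ldots,\X_n,\Y$ and set $\X=\X_1\times\cdots\times\X_n$, $\X'=\X_1'\times\cdots\times\X_n'$. The subscript $+$ indicates the cone of nonnegative elements.

\subsection{Aggregation functions}

\begin{definition}\label{def:agg}
An \emph{aggregation function} is a nonconstant, increasing, and concave function $\Lambda\colon\R^n\to\R$ such that $\Lambda(X)\in\Y$ for every $X\in\X$.
\end{definition}

Let $\Lambda$ be an aggregation function. For $z\in\R^n_+$ and $w\ge0$, we define
\[
\Psi(z,w)=\sup_{x\in\R^n}\big(w\Lambda(x)-z\T x\big),\qquad \Phi(z)=\Psi(z,1).
\]
Thus, $\Psi(z,w)=w\Phi(z/w)$ for $w>0$, $\Psi(0,0)=0$, and $\Psi(z,0)=+\infty$ for $z\ne0$. Taking $x=-t\one$ gives
\begin{equation}\label{eq:young}
\Psi(z,w)\ge t|z|+w\Lambda(-t\one),\quad t\in\R.
\end{equation}
The set $\dom\Phi=\{z\in\R^n_+\mid\Phi(z)<+\infty\}$ contains every supergradient of $\Lambda$, hence a nonzero vector. It follows that $\Lambda(-t\one)\to-\infty$ as $t\to+\infty$. If $\sup\Lambda=0$, then $\Psi$ is decreasing in $w$ and $\Psi(0,\cdot)=0$. If $\sup\Lambda=+\infty$, then $\Psi(0,w)=+\infty$ for $w>0$.

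Let $Z$ and $W$ be nonnegative and integrable. Since $\Psi(Z,W)\ge W\Lambda(0)$, the expectation of $\Psi(Z,W)$ exists in $(-\infty,+\infty]$. Moreover,
\begin{equation}\label{eq:inter}
\E[\Psi(Z,W)]=\sup_{X\in L^\infty(\R^n)}\E\big[W\Lambda(X)-Z\T X\big].
\end{equation}
To see this, enumerate the rational points of $\R^n$, maximize the integrand over the first $k$ of them, and apply monotone convergence.

\subsection{The penalty formula}

\begin{definition}
A \emph{risk measure} is a decreasing, quasiconvex, and lower semicontinuous function $\rho\colon\Y\to[-\infty,+\infty]$. A level $m\in\R$ is \emph{strictly feasible} if $\rho(\Lambda(X_0)-\varepsilon)\le m$ for some $X_0\in\X$ and $\varepsilon>0$.
\end{definition}

A risk measure is \emph{translative} if $\rho(Y+c)=\rho(Y)-c$ for all $Y\in\Y$, $c\in\R$, and \emph{coherent} if it is also sublinear. For a translative risk measure, every level above $\inf\rho\circ\Lambda$ is strictly feasible.

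Let $\rho$ be a risk measure and $m$ a strictly feasible level, with $X_0,\varepsilon$ as above. The set $A=\{Y\in\Y\mid\rho(Y)\le m\}$ is nonempty, closed, and convex, and $A+\Y_+\subseteq A$. For $W\in\Y'_+$ and $Z\in\X'_+$, we abbreviate the two penalty functions as
\begin{align*}
\pi(W)&=\alpha_\rho(-W,m)=\sup_{Y\in A}\E[-WY],\\
\alpha(Z)&=\alpha_{\rho\circ\Lambda}(-Z,m)=\sup\big\{\E[-Z\T X]\mid X\in\X,\ \Lambda(X)\in A\big\}.
\end{align*}
The function $\pi$ is sublinear, and the Hahn-Banach theorem gives
\begin{equation}\label{eq:HB}
Y\in A\quad\Leftrightarrow\quad \E[-WY]\le\pi(W)\text{ for every }W\in\Y'_+.
\end{equation}
The right-hand side of \eqref{eq:intro} is
\[
\ba(Z)=\inf_{W\in\Y'_+}J(Z,W),\qquad\text{where }J(Z,W)=\pi(W)+\E[\Psi(Z,W)].
\]
From the pointwise inequality
\begin{equation}\label{eq:weak}
-Z\T X\le\Psi(Z,W)-W\Lambda(X),
\end{equation}
we obtain $-\infty<\alpha(Z)\le\ba(Z)$. The penalty formula is the equality $\alpha(Z)=\ba(Z)$.

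\begin{remark}\label{rem:shift}
Adding the same constant to $\Lambda$ and $A$ changes neither $\alpha$ nor $J$. For a translative $\rho$, this only changes the level. Hence, we may assume that $\sup\Lambda=0$ whenever $\Lambda$ is bounded from above. In this case, strict feasibility gives $-\varepsilon\in A$, so that
\begin{equation}\label{eq:coercive}
\pi(W)\ge\varepsilon\E[W],\quad W\in\Y'_+.
\end{equation}
\end{remark}

\section{Growth conditions for aggregation functions}\label{sec:growth}

The classification involves two conditions. The first one concerns the gains that the system can produce, and the second one concerns the growth of its losses.

\begin{definition}\label{def:growth}
(i) $\Lambda$ is called \emph{cofinal} if, for every $Y\in\Y$, there exists $X\in\X$ with $\Lambda(X)\ge Y$.\\
(ii) We write $\Phi\in\Delta_2$ if there exists $K>0$ such that $\Phi(2z)\le K(1+\Phi(z)^+)$ for every $z\in\R^n_+$.
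\end{definition}

Neither condition is affected by adding a constant to $\Lambda$. A cofinal aggregation function is unbounded from above. The second condition does not involve $\X$ or $\Y$, and it allows $\Phi$ to take the value $+\infty$. The next proposition expresses it in terms of $\Lambda$. For $n=1$, these equivalences are classical (\cite{kras,schach}); a proof is included in Appendix~\ref{app:growth}.

\begin{proposition}\label{prop:AE}
Suppose that $\Lambda$ is bounded from above. Then, $\Phi\in\Delta_2$ if and only if there exist $\lambda>1$ and $b\in\R$ such that
\begin{equation}\label{eq:nabla}
\Lambda(\lambda x)\le2\lambda\Lambda(x)+b,\quad x\in\R^n.
\end{equation}
If $n=1$ and $\Lambda$ is differentiable, then this is equivalent to $\liminf_{x\to-\infty}x\Lambda'(x)/\Lambda(x)>1$.
\end{proposition}

\section{Exactness of the penalty formula}\label{sec:exact}

Unless they are being constructed, $\rho$ is an arbitrary risk measure, $m$ is a strictly feasible level, and $Z\in\X'_+$. The lemmas, propositions, and corollaries of this section are proved in Appendix~\ref{app:exact}.

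\subsection{A corrected formula}\label{sec:trunc}

We start from a standard multiplier rule in algebraic form.

\begin{lemma}\label{lem:mult}
Let $\U\subseteq\Y$ be a model space and $\K\subseteq\X$ a convex set with $\Lambda(\K)\subseteq\U$. Suppose that, for every $U\in\U$, there exist $t>0$ and $X\in\K$ with $\Lambda(X)-tU\in A$. If $\alpha(Z)<+\infty$, then there exists a positive linear functional $\mu$ on $\U$ such that
\begin{equation}\label{eq:mult}
\mu(\Lambda(X))-\E[Z\T X]-\mu(Y)\le\alpha(Z),\quad X\in\K,\ Y\in A\cap\U.
\end{equation}
\end{lemma}

When $\sup\Lambda=0$, only the nonpositive elements of $A$ matter for $\alpha$. This leads to the \emph{truncated penalty function}
\[
\pi_0(W)=\sup\{\E[-WY]\mid Y\in A,\ Y\le0\}\in[0,+\infty],\quad W\in L^1_+.
\]
Replacing $Y$ by $\max\{Y,-k\}$ shows that the supremum may be restricted to bounded $Y$.

\begin{theorem}\label{thm:trunc}
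Suppose that $\sup\Lambda=0$. Then, for every risk measure, every strictly feasible level, and every $Z\in\X'_+$, we have
\begin{equation}\label{eq:trunc}
\alpha(Z)=\min_{W\in L^1_+}\big(\pi_0(W)+\E[\Psi(Z,W)]\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:weak}, the objective is at least $\alpha(Z)$ for every $W\in L^1_+$. Hence, we may assume that $\alpha(Z)<+\infty$. We have $-\varepsilon\in A$, and some $x_0\in\R^n$ satisfies $\Lambda(x_0)\ge-\varepsilon/2$. Therefore, Lemma~\ref{lem:mult} applies with $\U=L^\infty$ and $\K=L^\infty(\R^n)$.

By the Yosida-Hewitt theorem \cite{yosida}, the positive functional $\mu$ on $L^\infty$ can be written as $\mu(U)=\E[WU]+\nu(U)$. Here, $W\in L^1_+$, the functional $\nu$ is positive, and there are events $N_k$ with $\P(N_k)\to0$ and $\nu(1_{\Omega\setminus N_k})=0$.

Let $X\in\K$, $x\in\R^n$, and let $Y\in A$ be bounded and nonpositive. The shock $X_k=X1_{\Omega\setminus N_k}+x1_{N_k}$ satisfies $\nu(\Lambda(X_k))=\Lambda(x)\nu(1)$, and we have $\nu(Y)\le0$. Applying \eqref{eq:mult} to $X_k$ and letting $k\to\infty$, we get
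\[
\E[W\Lambda(X)-Z\T X]+\Lambda(x)\nu(1)+\E[-WY]\le\alpha(Z).
\]
Taking the supremum over $X$, $x$, $Y$ and using \eqref{eq:inter} yields $\E[\Psi(Z,W)]+\pi_0(W)\le\alpha(Z)$.
\end{proof}

The next lemma links the truncated penalty function to the original one.

\begin{lemma}\label{lem:approx}
Suppose that $-\varepsilon\in A$ for some $\varepsilon>0$. Let $W\in L^1_+$ and $\pi_0(W)<c<+\infty$. Then, there exist $W_1,W_2,\ldots\in\Y'_+$ such that $\pi(W_k)\le c$ for every $k$, and $(W-W_k)^+\to0$ in $L^1$ and almost surely.
\end{lemma}

\subsection{The main theorem}\label{sec:main}

We consider three properties of the triple $(\X,\Y,\Lambda)$. In each of them, the statement is required for every risk measure $\rho$ on $\Y$, every strictly feasible level $m$, and every $Z\in\X'_+$.
\begin{itemize}
\item[(E1)] \emph{Exactness with attainment:} $\alpha(Z)=J(Z,W)$ for some $W\in\Y'_+$.
\item[(E2)] \emph{Exactness:} $\alpha(Z)=\ba(Z)$.
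\item[(E3)] \emph{No finite gap:} $\alpha(Z)=\ba(Z)$ whenever $\ba(Z)<+\infty$.
\end{itemize}
Each property implies the next one.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asmp}, let $\X_1,\ldots,\X_n,\Y$ be model spaces and $\Lambda$ an aggregation function.\\
(i) (E1) holds if and only if $\Lambda$ is cofinal.\\
(ii) (E2) holds if and only if either $\Lambda$ is cofinal, or $\Lambda$ is bounded from above, $\Phi\in\Delta_2$, and $\Y=L^\infty$.\\
(iii) (E3) holds if and only if either $\Lambda$ is cofinal, or $\Lambda$ is bounded from above and $\Phi\in\Delta_2$.\\
Whenever one of these properties fails, it fails for a bounded $Z$ and a convex translative risk measure, which can be chosen coherent if $\Lambda$ is bounded from above.
\end{theorem}

The proof rests on four propositions. The first two give the sufficiency of the conditions.

\begin{proposition}\label{prop:cofinal}
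If $\Lambda$ is cofinal, then (E1) holds.
\end{proposition}

\begin{proposition}\label{prop:delta}
Suppose that $\sup\Lambda=0$ and $\Phi\in\Delta_2$.\\
(i) If $\ba(Z)<+\infty$, then $\ba(Z)=\alpha(Z)$.\\
(ii) If $\Y=L^\infty$ and $\alpha(Z)<+\infty$, then $\ba(Z)<+\infty$.
\end{proposition}

We turn to the counterexamples, beginning with the unbounded case.

\begin{proposition}\label{prop:unbdd}
Suppose that $\Lambda$ is unbounded from above and not cofinal. Then, there exist a bounded $Z\ge0$ and $C\in\R$ with the following property: for every $M\in\R$, some convex translative risk measure satisfies $\alpha(Z)\le C$ and $M\le\ba(Z)<+\infty$ at a strictly feasible level.
\end{proposition}

Now suppose that $\sup\Lambda=0$. Let $B_1,B_2,\ldots,S_0,S_1,\ldots$ be a partition of $\Omega$ into events of positive probability, and let $v_1,v_2,\ldots\in(0,1]$, $\kappa\in[0,1]$. We set
\[
B=\bigcup_{k\ge1}B_k,\qquad T_k=\bigcup_{j\ge k}S_j,\qquad V=\sum_{k\ge1}v_k1_{B_k},
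\]
and introduce the bounded random variables
\[
D_0=\kappa V+\frac{1_{S_0}}{\P(S_0)},\qquad D_k=V1_{B_1\cup\cdots\cup B_k}+\frac{1_{S_k}}{\P(S_k)},\quad k\ge1.
\]
Then,
\begin{equation}\label{eq:rho}
\rho(Y)=\sup_{k\ge0}\frac{\E[-D_kY]}{\E[D_k]},\quad Y\in\Y,
\end{equation}
is a coherent risk measure, and every $m>0$ is strictly feasible. The next lemma shows the source of the gap. Taken together, the models $D_k$ control losses under the whole weight $V$. However, when $\kappa=0$, any single model with finite penalty carries a vanishing fraction of this weight on $B_k$ as $k\to\infty$.

\begin{lemma}\label{lem:rho}
Suppose that $\sup\Lambda=0$. Let $\rho$ be given by \eqref{eq:rho} and let $m>0$.\\
(i) If $\Lambda(X)\in A$, then $\E[-V\Lambda(X)]\le m(1+\E[V])\le2m$ and $\E[-1_{T_0}\Lambda(X)]\le2m$.\\
(ii) If $W\in\Y'_+$ and $\pi(W)<+\infty$, then
\begin{equation}\label{eq:tail}
\E[W\mid B_k]=v_k\big(\kappa\E[W1_{S_0}]+\E[W1_{T_k}]\big),\quad k\ge1.
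\end{equation}
\end{lemma}

\begin{proposition}\label{prop:bdd}
Suppose that $\sup\Lambda=0$, and take $m=1$. The risk measures below are of the form \eqref{eq:rho}.\\
(i) There exist $\rho$ and a bounded $Z\ge0$ such that $J(Z,W)>\alpha(Z)$ for every $W\in\Y'_+$.\\
(ii) If $\Y\ne L^\infty$, then there exists $\rho$ such that every deterministic $z\in\dom\Phi\setminus\{0\}$ satisfies
\[
\ba(z)=+\infty,\qquad \alpha_{\rho\circ\Lambda}(-z,m')\le\Phi(z)+4m'\quad\text{for all }m'>0.
\]
(iii) If $\Phi\notin\Delta_2$, then there exist a bounded $Z\ge0$, a constant $C$, and risk measures $\rho_\kappa$, $\kappa\in[0,1]$, such that $\alpha(Z)\le3$ for every $\kappa$, whereas
\[
\ba(Z)=+\infty\ \text{ for }\kappa=0,\qquad \frac1{4\kappa}-C\le\ba(Z)\le\frac2\kappa+1\ \text{ for }\kappa>0.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Lambda$ is cofinal, then all three properties hold by Proposition~\ref{prop:cofinal}. If $\Lambda$ is unbounded from above and not cofinal, then (E3) fails by Proposition~\ref{prop:unbdd}, and so do (E1) and (E2).

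It remains to consider $\Lambda$ bounded from above. Such a function is not cofinal, and we may take $\sup\Lambda=0$ by Remark~\ref{rem:shift}. Property (E1) fails by Proposition~\ref{prop:bdd}(i). If $\Phi\notin\Delta_2$, then Proposition~\ref{prop:bdd}(iii) with a small $\kappa>0$ shows that (E3) and (E2) fail. If $\Phi\in\Delta_2$, then (E3) holds by Proposition~\ref{prop:delta}(i). In this last case, (E2) holds for $\Y=L^\infty$ by the two parts of Proposition~\ref{prop:delta}, and it fails for $\Y\ne L^\infty$ by Proposition~\ref{prop:bdd}(ii). All counterexamples used here are of the kind stated in the theorem.
\end{proof}

\subsection{Two special cases}\label{sec:special}

In Lebesgue spaces, cofinality can be read off from the behavior of $\Lambda$ on the diagonal.

\begin{corollary}\label{cor:Lp}
Let $p,r\in[1,\infty]$, and let $\Lambda$ be an aggregation function for $\X=L^p(\R^n)$, $\Y=L^r$.\\
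(i) If $p\ne r$, then (E2) fails.\\
(ii) If $p=r<\infty$, then each of (E1), (E2), (E3) is equivalent to $\lim_{t\to+\infty}\Lambda(t\one)/t>0$.\\
(iii) If $p=r=\infty$, then (E2) holds if and only if $\Lambda$ is unbounded from above or $\Phi\in\Delta_2$.
\end{corollary}

We may also fix the risk measure and vary the network. On $L^\infty$, the total loss model with a single institution turns out to be the hardest case.

\begin{corollary}\label{cor:fixed}
Let all model spaces be $L^\infty$. Fix a risk measure $\rho$ and a level $m$ with $\rho(-\varepsilon)\le m$ for some $\varepsilon>0$. The following are equivalent.\\
(i) $\alpha=\ba$ for every $n$ and every aggregation function with $\sup\Lambda=0$.\\
(ii) $\alpha=\ba$ for $n=1$ and $\Lambda(x)=-x^-$.\\
(iii) $\pi_0(W)=\inf\{\pi(W')\mid W'\in L^1,\ W'\ge W\}$ for every $W\in L^1_+$.
\end{corollary}

\section{Applications to systemic risk measures}\label{sec:appl}

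\subsection{Consequences for the composition theorem}

Let $p<\infty$, $\X=L^p(\R^n)$, and $\Y=L^p$. In our notation, \cite[Prop.~6.5]{source} asserts that $\alpha=\ba$, and \cite[Thm.~4.6]{source} asserts that, for $Z\ne0$,
\begin{equation}\label{eq:surrogate}
\alpha(Z)=\inf_{W\in L^q_+\setminus\{0\}}\ \sup\big\{\E[-Z\T X]\mid X\in\X,\ \E[-W\Lambda(X)]\le\pi(W)\big\}.
\end{equation}
At a strictly feasible level, the right-hand side of \eqref{eq:surrogate} equals $\ba(Z)$. Indeed, for $W\ne0$ with $\pi(W)<+\infty$, we have $\E[-W\Lambda(X_0)]\le\pi(W)-\varepsilon\E[W]<\pi(W)$. Hence, by Lagrange duality for one constraint and \eqref{eq:inter}, the inner supremum equals $\inf_{\lambda\ge0}J(Z,\lambda W)$. If $\pi(W)=+\infty$, then both quantities are $+\infty$.

\begin{example}\label{ex:false}
Let $\Lambda(x)=-\sum_i\ln(1+e^{-x_i})$. This function is concave, Lipschitz, and strictly increasing in each variable, with $\sup\Lambda=0$. Take $\rho$ from Proposition~\ref{prop:bdd}(ii), $m=1$, and $z=\nabla\Lambda(0)=\frac12\one$. The constants are strictly positive elements, \cite[Prop.~5.2]{source} provides a compact cone generator, and $\inf_X\E[-W\Lambda(X)]=0<m$ for every $W\in L^q_+$. Hence, all hypotheses of \cite[Thm.~4.6, Prop.~6.5]{source} hold. Nevertheless,
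\[
\alpha(z)\le4-n\ln2,\qquad \ba(z)=+\infty.
\]
Thus, both statements fail even when every institution is assigned the physical measure. By Corollary~\ref{cor:Lp}(ii), restricting them to finite right-hand sides does not restore them.
\end{example}

\begin{remark}
The proof of \cite[Thm.~4.6]{source} breaks down at the origin of the dual cone. It uses \cite[Prop.~4.10]{source} at every point of a compact cone generator. That proposition relies on \cite[Prop.~4.8]{source}, which requires a nonzero dual variable, but the generator in \cite[Prop.~5.2]{source} contains $0$. For $W=0$, the constraint in \eqref{eq:surrogate} is satisfied by all shocks, while its strict version is satisfied by none. The dual representations of $\rho\circ\Lambda$ itself in \cite[Thm.~4.2, Prop.~6.7]{source} do not use this argument, and our examples do not contradict them.
\end{remark}

\subsection{Examples}

The first three aggregation functions below are those considered in \cite{ararat,source}.

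\begin{example}
(i) (Total profit-loss model) The function $\Lambda(x)=\sum_ix_i$ is cofinal whenever $\X_1=\cdots=\X_n=\Y$. In this case, (E1) holds.\\
(ii) (Total loss model) For $\Lambda(x)=-\sum_ix_i^-$, we have $\dom\Phi=[0,1]^n$, so that $\Phi\notin\Delta_2$. Both finite and infinite gaps occur on every admissible pair of spaces, including $L^\infty$.\\
(iii) (Exponential model) For $\Lambda(x)=-\sum_ie^{-x_i-1}$, we have $\Phi(z)=\sum_iz_i\ln z_i$ and $\Phi(2z)=2\Phi(z)+2|z|\ln2$. Since $|z|\le\Phi(z)+n$ by \eqref{eq:young}, it follows that $\Phi\in\Delta_2$. Hence, (E2) holds on $L^\infty$, although (E1) fails. If each $\X_i$ is the exponential Orlicz heart and $\Y=L^1$, then (E3) holds and (E2) fails.\\
(iv) (Near the threshold) For $\Lambda(x)=-\sum_i(x_i^-)^a$ with $a>1$, the function $\Phi$ is nonnegative and homogeneous of degree $a/(a-1)$, so (E2) holds on $L^\infty$. On the other hand,
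\[
\Lambda(x)=-\sum_i\big((1+x_i^-)\ln(1+x_i^-)-x_i^-\big)\quad\text{gives}\quad\Phi(z)=\sum_i(e^{z_i}-z_i-1).
\]
Here, losses grow superlinearly and $\Phi$ is finite on $\R^n_+$, but $\Phi\notin\Delta_2$ and (E3) fails.
\end{example}

Theorem~\ref{thm:trunc} changes the penalty formula in two ways: it truncates $\pi$, and it enlarges $\Y'$ to $L^1$. The truncation is needed because (E2) can fail for $\Y=L^\infty$, where $\Y'=L^1$. The next example shows that the enlargement is needed too.

\begin{example}
Let $p<\infty$, $\X=L^p(\R^2)$, $\Y=L^p$, and $\Lambda(x)=\min_{0\le s\le1}(sx_1+s^2x_2)$. Then, $\sup\Lambda=0$, and $\Phi$ equals $0$ on $\{z\mid z_1^2\le z_2\le z_1\}$ and $+\infty$ elsewhere. Take $\rho(Y)=\operatorname{ess\,sup}(-Y)$ and $m=1$, so that $\pi_0(W)=\E[W]$. Choose $\xi\in L^1\setminus L^q$ with $\xi\ge1$ and set $Z=(1,1/\xi)\T$. Then, $\Psi(Z,W)$ equals $0$ where $W\ge\xi$ and $+\infty$ elsewhere. Hence, $\alpha(Z)=\E[\xi]$ by Theorem~\ref{thm:trunc}, while the objective in \eqref{eq:trunc} is $+\infty$ on all of $L^q_+$.
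\end{example}

\subsection{Eisenberg-Noe model}

In the clearing model of \cite{eisnoe}, shocks are nonnegative. The total payment to society is the optimal value of a linear program, and it is a bounded, continuous, increasing, and concave function on $\R^n_+$; see \cite[Sect.~4.4]{ararat}. This function falls outside Definition~\ref{def:agg}. We use the notation of Section~\ref{sec:setting} with $x$ restricted to $\R^n_+$ and $X,X_0$ restricted to $\X_+$. The counterexamples above depend on unbounded losses, and they have no counterpart here.

\begin{proposition}\label{prop:EN}
Let $\Lambda\colon\R^n_+\to\R$ be bounded, continuous, increasing, and concave. Then, $\alpha(Z)=\ba(Z)$ for all model spaces, every risk measure, every strictly feasible level, and every $Z\in\X'_+$.
\end{proposition}

\begin{proof}
We may assume that $\sup\Lambda=0$ and $\Lambda\ge-b$. The proofs of \eqref{eq:inter}, Lemma~\ref{lem:mult}, and Theorem~\ref{thm:trunc} only form convex combinations of shocks and paste them along events. Hence, they apply with $\K=L^\infty(\R^n_+)$ and $x,x_0\in\R^n_+$. Note that $\alpha(Z)\le0$. Let $W$ be a minimizer in \eqref{eq:trunc}, let $c>\pi_0(W)$, and take $(W_k)$ from Lemma~\ref{lem:approx}, which does not involve $\Lambda$. Since $-b\le\Lambda\le0$, we have $\Psi(z,w')\le\Psi(z,w)+b(w-w')^+$. Therefore,
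\[
\ba(Z)\le J(Z,W_k)\le c+\E[\Psi(Z,W)]+b\,\E[(W-W_k)^+].
\]
Letting $k\to\infty$ and $c\downarrow\pi_0(W)$ gives $\ba(Z)\le\alpha(Z)$.
\end{proof}

The penalty formula in \cite[Sect.~6.3]{source} assumes $p<\infty$ and strict monotonicity, which fails in this model once all debts are paid. Proposition~\ref{prop:EN} needs neither assumption. Unlike that formula, it allows $W$ to vanish with positive probability.

\section{Conclusion}\label{sec:conc}

For concave aggregation functions on $\R^n$ and strictly feasible levels, we have determined when the penalty formula holds for every risk measure. Outside $L^\infty$, cofinality cannot be weakened at all. On $L^\infty$, the only further cases are the aggregation functions that are bounded from above and satisfy $\Phi\in\Delta_2$. Any other extension must therefore restrict the risk measure, the dual variable, or the shocks, or else change the formula as in Theorem~\ref{thm:trunc}. We have not treated levels that fail to be strictly feasible or aggregation functions that depend on the scenario.

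\appendix

\section{Proof of the result in Section~\ref{sec:growth}}\label{app:growth}

\begin{proof}[Proof of Proposition~\ref{prop:AE}]
Since $\Phi\ge\Lambda(0)$, we have $\Phi\in\Delta_2$ if and only if there exist $\lambda>1$ and $b\in\R$ with $\Phi(2z)\le2\lambda\Phi(z)+b$ for all $z\in\R^n_+$. Conjugating the two sides of \eqref{eq:nabla} as in the definition of $\Phi$ gives $\Phi(z/\lambda)$ and $2\lambda\Phi(z/(2\lambda))+b$, both of which are $+\infty$ outside $\R^n_+$. Hence, the first claim follows from the Fenchel-Moreau theorem.

Let $n=1$ and set $\ell(t)=-\Lambda(-t)$, a convex function that tends to $+\infty$ as $t\to+\infty$. The elasticity condition says that $\liminf_{t\to+\infty}t\ell'(t)/\ell(t)>1$. Suppose that $t\ell'(t)/\ell(t)\ge a>1$ for all large $t$. Then, $\ell(\lambda t)\ge\lambda^a\ell(t)$ for such $t$ and all $\lambda>1$. Choosing $\lambda^{a-1}=2$ gives \eqref{eq:nabla} near $-\infty$ for every $b\ge0$. For the remaining $x$, it holds with a large $b$ because $\Lambda$ is bounded on every right half-line.

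Conversely, \eqref{eq:nabla} gives $\ell(t)\le(\ell(\lambda t)+b)/(2\lambda)$, and convexity gives $(\lambda-1)t\ell'(\lambda t)\ge\ell(\lambda t)-\ell(t)$. Hence, the lower limit is at least $(\lambda-\frac12)/(\lambda-1)>1$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proofs of the results in Subsection~\ref{sec:trunc}}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
For $U\in\U$, let $v(U)=\sup\{\E[-Z\T X]\mid X\in\K,\ \Lambda(X)-U\in A\}$. Since $\Lambda$ is concave, $A$ is convex, and $A+\Y_+\subseteq A$, the function $v$ is concave and decreasing. By hypothesis, $0$ is an algebraic interior point of $\{v>-\infty\}$, and $v(0)\le\alpha(Z)<+\infty$. Hence, $v$ never takes the value $+\infty$, and its directional derivative at $0$ is finite and superlinear. The Hahn-Banach theorem gives a linear functional $\mu$ with $v(U)\le v(0)-\mu(U)$ for all $U\in\U$.

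For $U\ge0$, we have $v(0)\le v(-U)\le v(0)+\mu(U)$, so $\mu$ is positive. Finally, \eqref{eq:mult} follows from $\E[-Z\T X]\le v(\Lambda(X)-Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Note that $c>0$. The set $G=\{W'\in\Y'_+\mid\pi(W')\le c\}$ is convex and contains $0$. We claim that $W$ lies in the $L^1$-closure of $G-L^1_+$. Otherwise, some $U\in L^\infty$ satisfies
\[
0\le\sup\{\E[W'U]\mid W'\in G-L^1_+\}<\E[WU].
\]
Then, $U\ge0$, and we may scale $U$ so that $\E[WU]=c$. Let $W'\in\Y'_+\setminus\{0\}$ with $\pi(W')<+\infty$. We have $\pi(W')\ge\varepsilon\E[W']>0$ and $cW'/\pi(W')\in G$, so that $\E[W'U]\le\pi(W')$. By \eqref{eq:HB}, it follows that $-U\in A$. Hence, $\pi_0(W)\ge\E[WU]=c$, a contradiction.

Thus, there exist $W_k\in G$ and $U_k\in L^1_+$ with $W_k-U_k\to W$ in $L^1$, and almost surely along a subsequence. It remains to note that $(W-W_k)^+\le|W-W_k+U_k|$.
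\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:cofinal}]
If $\alpha(Z)=+\infty$, then every $W$ works. Otherwise, Lemma~\ref{lem:mult} applies with $\U=\Y$ and $\K=\X$: given $U\in\Y$, take $Y_0\in A$ and $X$ with $\Lambda(X)\ge Y_0+U$. By \eqref{eq:mult}, there is a constant $C$ with $\mu(\Lambda(X)-\Lambda(0))\le C+\E[Z\T X]$ for all $X\in\X$.

Let $Y\in\Y_+$, and let $N_k$ be events with $\P(N_k)\to0$. Given $t>0$, choose $X\in\X$ with $\Lambda(X)\ge\Lambda(0)+tY$. Then, $X1_{N_k}\in\X$ and $\Lambda(X1_{N_k})\ge\Lambda(0)+tY1_{N_k}$, so that
\[
t\,\mu(Y1_{N_k})\le C+\E[Z\T X1_{N_k}].
\]
Letting $k\to\infty$ and then $t\to\infty$ shows that $\mu(Y1_{N_k})\to0$.

With $Y=1$, this implies that $F\mapsto\mu(1_F)$ is a countably additive measure with a density $W\in L^1_+$. By positivity and uniform approximation, $\mu(Y)=\E[WY]$ for all $Y\in L^\infty$. Taking $N_k=\{Y>k\}$ and using monotone convergence extends this identity to all $Y\in\Y_+$. Hence, $W\in\Y'_+$ represents $\mu$. Taking the supremum over $X$ and $Y$ in \eqref{eq:mult} and using \eqref{eq:inter} gives $J(Z,W)\le\alpha(Z)$.
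\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
The $\Delta_2$ condition gives $\Psi(z,w/2)\le\frac K2(w+\Psi(z,w)^+)$ for all $z\in\R^n_+$, $w\ge0$. Since $\Psi$ is decreasing in $w$, it follows that, for every $W'\in L^1_+$,
\begin{equation}\label{eq:scale}
\Psi(Z,W')\in L^1\quad\Rightarrow\quad\Psi(Z,\delta W')\in L^1\text{ for every }\delta>0.
\end{equation}
In both parts, $\alpha(Z)<+\infty$. Let $W$ be a minimizer in \eqref{eq:trunc}, so that $\pi_0(W)<+\infty$ and $\Psi(Z,W)\in L^1$. Fix $c>\pi_0(W)$ and take $(W_k)$ from Lemma~\ref{lem:approx}. Then, $\liminf_kW_k\ge W$ almost surely.

To prove (i), choose $\hat W\in\Y'_+$ with $J(Z,\hat W)<+\infty$. For $\delta>0$, set $\tilde W_k=(1+\delta)W_k+\delta\hat W\in\Y'_+$. Almost surely, $\tilde W_k\ge W$ for all large $k$. Moreover, $\Psi(Z,\tilde W_k)\le\Psi(Z,\delta\hat W)$, and this bound is integrable by \eqref{eq:scale}. The reverse Fatou lemma and the sublinearity of $\pi$ give
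\[
\ba(Z)\le\limsup_{k\to\infty}J(Z,\tilde W_k)\le(1+\delta)c+\delta\pi(\hat W)+\E[\Psi(Z,W)].
\]
Letting $\delta\downarrow0$ and $c\downarrow\pi_0(W)$ yields $\ba(Z)\le\alpha(Z)$.

To prove (ii), let $F_k=\{W_k<W/2\}$. Then, $1_{F_k}\to0$ almost surely. By \eqref{eq:scale} and dominated convergence, we may pass to a subsequence and relabel it so that
\[
\E\big[\Psi(Z,2^{-k-2}W)^+1_{F_k}\big]\le2^{-k},\quad k\ge1.
\]
Set $\hat W=\sum_{k\ge1}2^{-k}W_k$. By \eqref{eq:coercive}, we have $\E[W_k]\le c/\varepsilon$, so the series converges in $L^1=\Y'$. Every $Y\in A$ is bounded, so that $\E[-\hat WY]=\sum_k2^{-k}\E[-W_kY]\le c$. Thus, $\pi(\hat W)\le c$.

Let $\tau(\omega)$ be the first $k$ with $\omega\notin F_k$, which is finite almost surely. On $\{\tau=k\}$, we have $\hat W\ge2^{-k-1}W$. Since $\{\tau=k+1\}\subseteq F_k$, we obtain
\[
\E\big[\Psi(Z,\hat W)^+\big]\le\E\big[\Psi(Z,W/4)^+\big]+\sum_{k\ge1}\E\big[\Psi(Z,2^{-k-2}W)^+1_{F_k}\big]<+\infty.
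\]
Hence, $J(Z,\hat W)<+\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbdd}]
By Remark~\ref{rem:shift}, we may assume that $\Lambda(0)=1$. Choose $Y_1\in\Y_+$ that is not dominated by any $\Lambda(X)$, and $j\in\R$ such that $F=\{Y_1\le j\}$ has positive probability. Some $x\in\R^n$ satisfies $\Lambda(x)\ge j$. Hence, no $X\in\X$ satisfies $\Lambda(X)\ge Y_1$ on $F^c$, since otherwise $\Lambda(x1_F+X1_{F^c})\ge Y_1$. In particular, $\P(F^c)>0$.

For $\gamma\ge1$, we define
\[
H=Y_11_{F^c}-1_F,\qquad A=\Y_++\{\theta H\mid0\le\theta\le\gamma\},\qquad \rho(Y)=\inf\{c\in\R\mid Y+c\in A\}.
\]
The set $A$ is convex, and it is closed as the sum of a closed set and a compact set. Its elements are nonnegative on $F^c$, so $\rho>-\infty$. Thus, $\rho$ is a convex translative risk measure with $\{\rho\le0\}=A$. The level $m=0$ is strictly feasible because $\Lambda(0)-1=0\in A$. Fix $z\in\dom\Phi\setminus\{0\}$ and set $Z=z1_F$.

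If $\Lambda(X)\ge\theta H$ with $\theta\in[0,\gamma]$, then $\theta<1$ by the first paragraph. Hence, $\Lambda(X)\ge-1$ on $F$, and \eqref{eq:weak} with $W=1_F$ gives
\[
\alpha(Z)\le C:=\P(F)(\Phi(z)+1).
\]
Next, $\ba(Z)\le J(Z,1_F)=\P(F)(\gamma+\Phi(z))<+\infty$. For the lower bound, let $J(Z,W)<+\infty$. Since $\Psi(0,w)=+\infty$ for $w>0$, we have $W=0$ on $F^c$. Hence, $\pi(W)\ge\E[-\gamma WH]=\gamma\E[W1_F]$. Choose $t_\gamma>0$ with $\Lambda(-t_\gamma\one)=-\gamma$. By \eqref{eq:young},
\[
J(Z,W)\ge\E\big[1_F(\gamma W+\Psi(z,W))\big]\ge\P(F)\,t_\gamma|z|.
\]
As $\Lambda$ is finite and increasing, $t_\gamma\to+\infty$ when $\gamma\to+\infty$. Hence, $\ba(Z)\ge M$ for large $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
To prove (i), note that $-\Lambda(X)\ge0$ and
\[
\E[-D_k\Lambda(X)]\le m\E[D_k]\le m(1+\E[V])\le2m,\quad k\ge0.
\]
Dropping the second summand of $D_k$ and letting $k\to\infty$ gives the first claim. Dropping the first summand, multiplying by $\P(S_k)$, and summing over $k\ge0$ gives the second one.

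To prove (ii), fix $k\ge1$ and consider the bounded random variable
\[
U=\kappa1_{S_0}+1_{T_k}-\frac{1_{B_k}}{v_k\P(B_k)}.
\]
We have $\E[D_0U]=\kappa-\kappa=0$. For $1\le j<k$, the supports of $D_j$ and $U$ are disjoint. For $j\ge k$, we have $\E[D_jU]=1-1=0$. Hence, $tU\in A$ for every $t\in\R$. Since $\pi(W)<+\infty$, this forces $\E[WU]=0$, which is \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bdd}]
We begin with (i). Take any partition, $v_k=1$, $\kappa=0$, and set $t=1+1/\P(B)$. Choose $x_1\in\R^n$ with $\Lambda(x_1)=-t$ and a supergradient $z$ of $\Lambda$ at $x_1$. Then, $z\ge0$, $z\ne0$, and $h:=-z\T x_1=\Phi(z)+t$. Let $Z=z1_B$. By \eqref{eq:weak} with $W=1_B$ and Lemma~\ref{lem:rho}(i),
\[
\alpha(Z)\le\P(B)\Phi(z)+1+\P(B)=\P(B)h.
\]
With $b_k=\P(B_1\cup\cdots\cup B_k)\le\P(B)$, we have $\E[tD_k1_B]=tb_k\le b_k+1=\E[D_k]$ for $k\ge1$. Also, $D_01_B=0$. Hence, $-t1_B\in A$, so that
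\[
J(Z,W)\ge\E\big[1_B(tW+\Psi(z,W))\big],\quad W\in\Y'_+.
\]
We have $tw+\Psi(z,w)\ge h$ for all $w\ge0$, by taking $x=x_1$ in the definition of $\Psi$. By \eqref{eq:young}, there exists $w_0>0$ such that this inequality is strict for $0\le w<w_0$. Thus, $J(Z,W)\le\alpha(Z)$ would imply that $\pi(W)<+\infty$ and $W\ge w_0$ on $B$. This is impossible, since \eqref{eq:tail} gives $\E[W\mid B_k]=\E[W1_{T_k}]\to0$.

Next, we prove (ii). Choose an unbounded $Y_1\in\Y_+$. Infinitely many of the events $\{j\le Y_1<j+1\}$, $j=0,1,\ldots$, have positive probability; list these as $E_1,E_2,\ldots$ in increasing order of $j$. For $k\ge2$, set $B_k=E_{2k}$ and $t_k=1/\P(B_k)$. Choose $S_0,S_1,\ldots$ as a subsequence of $E_1,E_3,E_5,\ldots$ so sparse that
\[
Y_1\ge k\,|\Lambda(-t_k\one)|\quad\text{on }T_k,\qquad k\ge2.
\]
Let $B_1$ be the rest of $\Omega$, which contains $E_2$. Take $v_k=1$ and $\kappa=0$, so that $V+1_{T_0}=1$.

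By Lemma~\ref{lem:rho}(i), the inequality $\rho(\Lambda(X))\le m'$ implies $\E[-\Lambda(X)]\le4m'$, and hence $\E[-z\T X]\le\Phi(z)+4m'$. On the other hand, let $W\in\Y'_+$ with $\pi(W)<+\infty$. By \eqref{eq:tail}, we have $\E[W1_{B_k}]\le\E[W1_{T_k}]$. Then, \eqref{eq:young} with $t=t_k$ gives, for $k\ge2$,
\[
\E[\Psi(z,W)1_{B_k}]\ge|z|-|\Lambda(-t_k\one)|\,\E[W1_{T_k}]\ge|z|-\frac{\E[WY_1]}k.
\]
The right-hand side tends to $|z|>0$ while $\P(B_k)\to0$. Hence, $\Psi(z,W)$ is not integrable, and $J(z,W)=+\infty$.

Finally, we prove (iii). Take any partition. Since $\Phi\notin\Delta_2$, there exist $z_k\in\dom\Phi$ with
\[
\P(B_k)\,\Phi(2z_k)>1+\Phi(z_k)^+,\quad k\ge1.
\]
We set
\[
v_k=\frac1{1+\Phi(z_k)^+},\qquad Z=\sum_{k\ge1}v_kz_k1_{B_k},
\]
and let $\rho_\kappa$ be given by \eqref{eq:rho}. By \eqref{eq:young}, we have $|z_k|\le\Phi(z_k)-\Lambda(-\one)$, so $Z$ is bounded. Moreover, $\Psi(Z,V)=v_k\Phi(z_k)\le1$ on $B_k$, and $\Psi(Z,V)=0$ outside $B$. Hence, \eqref{eq:weak} with $W=V$ and Lemma~\ref{lem:rho}(i) give $\alpha(Z)\le3$.

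We claim that
\begin{equation}\label{eq:claim}
J(Z,W)<+\infty\quad\Rightarrow\quad\kappa\E[W]\ge\tfrac12.
\end{equation}
Suppose that $J(Z,W)<+\infty$ and $\kappa\E[W]<\frac12$. By \eqref{eq:tail}, we have $\E[W\mid B_k]\le v_k/2$ for all large $k$. For such $k$ and every $x\in\R^n$, since $\Lambda(x)\le0$,
\[
\E[\Psi(Z,W)1_{B_k}]\ge\P(B_k)\big(\E[W\mid B_k]\Lambda(x)-v_kz_k\T x\big)\ge\frac{\P(B_k)v_k}2\big(\Lambda(x)-2z_k\T x\big).
\]
Taking the supremum over $x$ gives $\E[\Psi(Z,W)1_{B_k}]\ge\frac12\P(B_k)v_k\Phi(2z_k)>\frac12$. This contradicts the integrability of $\Psi(Z,W)$ and proves \eqref{eq:claim}.

For $\kappa=0$, it follows that $\ba(Z)=+\infty$. Let $\kappa>0$. Choose $x_0\in\R^n$ with $\Lambda(x_0)\ge-\frac12$ and set $C=\E[Z\T x_0]$. Since $-1\in A$, we have $\pi(W)\ge\E[W]$. Hence, by \eqref{eq:claim}, every $W$ with $J(Z,W)<+\infty$ satisfies
\[
J(Z,W)\ge\E[W]+\E[W]\Lambda(x_0)-C\ge\frac1{4\kappa}-C.
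\]
For the upper bound, take $W=D_0/\kappa\ge V$. Then, $\pi(W)\le\E[D_0]/\kappa\le2/\kappa$ and $\Psi(Z,W)\le\Psi(Z,V)\le1$.
\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:special}}

\begin{proof}[Proof of Corollary~\ref{cor:Lp}]
By Assumption~\ref{asmp}, there are disjoint events $F_1,F_2,\ldots$ whose probabilities are positive and tend to $0$ as fast as we wish. In particular, distinct exponents give distinct Lebesgue spaces. Fix $z\in\dom\Phi\setminus\{0\}$ and write $u(t)=\Lambda(t\one)$.

For $Y\in L^p_+$, we have $|z|Y\le\Phi(z)-\Lambda(-Y\one)\in L^r$. Hence, $L^p\subseteq L^r$, so that $r=\infty$ forces $p=\infty$. If $\Lambda$ is cofinal, then every $Y\in L^r_+$ is dominated by some $\Phi(z)+z\T X\in L^p$, so that $p=r$ again. Thus, (i) follows from Theorem~\ref{thm:main}(ii). On $L^\infty$, cofinality means that $\Lambda$ is unbounded from above, which gives (iii).

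Let $p=r<\infty$. By concavity and monotonicity, $s=\lim_{t\to+\infty}u(t)/t$ exists in $[0,+\infty)$, and $u(t)\ge u(0)+st$ for $t\ge0$. If $s>0$, then $\Lambda$ is therefore cofinal, and (E1) holds.

Suppose that $s=0$. Choose the events $F_k$ so that $t_k=\P(F_k)^{-1/p}$ satisfies $u(t_k)<2^{-k}t_k$, and let $Y=\sum_k2^{-k}t_k1_{F_k}\in L^p$. If $\Lambda(X)\ge Y$, then $\max_iX_i>t_k$ on $F_k$ for every $k$, so $X\notin L^p(\R^n)$. Thus, $\Lambda$ is not cofinal.

It remains to rule out $\Phi\in\Delta_2$. This condition would give $\Phi(2^jz)<+\infty$ and $u(-t)\le\Phi(2^jz)-2^j|z|t$ for every $j\ge1$, so that $u(-t)/t\to-\infty$ as $t\to+\infty$. Choose the events $F_k$ anew so that $t_k=2^{-k}\P(F_k)^{-1/p}$ satisfies $u(-t_k)\le-2^kt_k$. Then, $X=-\sum_kt_k1_{F_k}\one$ belongs to $L^p(\R^n)$ while $\Lambda(X)\notin L^p$, contradicting Definition~\ref{def:agg}. Hence, (E3) fails for $s=0$ by Theorem~\ref{thm:main}(iii).
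\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The level $m$ is strictly feasible for every aggregation function with $\sup\Lambda=0$. Clearly, (i) implies (ii). For $n=1$ and $\Lambda(x)=-x^-$, we have $\Psi(z,w)=0$ if $w\ge z$ and $\Psi(z,w)=+\infty$ otherwise. Since $\pi_0$ is increasing, Theorem~\ref{thm:trunc} gives $\alpha=\pi_0$, while $\ba$ is the infimum in (iii). Hence, (ii) and (iii) are equivalent.

Assume (iii), let $\sup\Lambda=0$, and let $W$ be a minimizer in \eqref{eq:trunc}. For $W'\in L^1$ with $W'\ge W$, we have $J(Z,W')\le\pi(W')+\E[\Psi(Z,W)]$. Taking the infimum over $W'$ gives $\ba(Z)\le\alpha(Z)$, which proves (i).
\end{proof}

\end{document}
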